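# Locally Perfect Codes in the Johnson Scheme

Claude

*Autonomous unpublished manuscript*

## Abstract

A perfect code tiles its space with spheres, and it is now known that the Johnson graph $J(n,w)$ has no nontrivial tiling of this kind. We ask how far a tiling can be continued around one codeword before it must fail.

Fix the radius $e$ of the spheres, an integer $R>e$, and $\varepsilon>0$. Let $w$ be sufficiently large and $2w\le n\le(2+1/e-\varepsilon)w$. We prove that a packing of spheres can cover the ball of radius $R$ around one of its centres if and only if an explicit finite list of equations for configuration distributions has integer solutions. This is a congruence condition on $w$ and $n-w$, and it holds when both are congruent to $e$ modulo a number depending on $e$ and $R$. Hence, for every $e$, there are Johnson graphs with nontrivial codes that are perfect on arbitrarily large balls. The constant $2+1/e$ in Roos' bound is the best that can be obtained from a ball of fixed radius.

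The codes are built from doubly Steiner systems with holes, using Keevash's decomposition theorem. We also prove that the divisibility conditions suffice for a doubly Steiner system with fixed strengths and block sizes $1\le t_i<k_i$, provided that the two lengths are large and their ratio stays strictly inside the necessary interval.

## List of symbols

| | |
|---|---|
| $\bar w$ | $n-w$ |
| $\rho_e(n,w)$ | greatest depth to which a code in $J(n,w)$ is $e$-perfect |
| $\sigma=(s_1,s_2)$, $\tau$ | types of sets with respect to a partition into two parts |
| $s,\ s',\ u$ | $\max(s_1,s_2)$, $\min(s_1,s_2)$, $s_1-s_2$ |
| $\deg_y(S)$ | sum of the function $y$ over the sets containing $S$ |
| $[P]$ | $1$ if $P$ holds, and $0$ otherwise |

# 1. Introduction

A code is $e$-perfect when the spheres of radius $e$ around its codewords partition the space. Delsarte [4] conjectured that the Johnson scheme has only trivial perfect codes, and this was recently proved [11, 20].

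Many necessary conditions found on the way to this theorem concern only the neighbourhood of one codeword. Others use the whole code. It is natural to ask how much the first kind can show. Does every attempt to build a perfect code fail within a bounded distance of the first codeword? If not, what decides the distance at which it fails?

We answer both questions for long codes whose parameters are not close to Roos' bound. The distance is unbounded, and it is decided by the integrality conditions which Etzion [8] and Silberstein [18] studied through configuration distributions and binomial moments.

## 1.1 Definitions

The vertices of $J(n,w)$ are the $w$-subsets of an $n$-set, with distance $d(x,y)=|x\setminus y|$. We write $\bar w=n-w$ and fix $e\ge1$. A codeword *covers* the vertices at distance at most $e$ from it.

**Definition.** A code $C$ is *$e$-perfect to depth $R$* if distinct codewords have distance at least $2e+1$, and there is $x_0\in C$ such that every vertex within distance $R$ of $x_0$ is covered. The supremum of such $R$ over all codes in $J(n,w)$ is denoted by $\rho_e(n,w)$.

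Thus $\rho_e(n,w)\ge e$, and $\rho_e(n,w)=\infty$ exactly when an $e$-perfect code exists. This number is an analogue of the Heesch number of a tile.

Let $K$ be a set of $w-u$ coordinates. The *index* of a vertex $x$ with respect to $K$ is $\min(|K\setminus x|,|x\setminus K|)$. Let $a_i$ be the number of codewords of index $i$. These numbers form the *configuration distribution* for the partition into $K$ and its complement. If $u\ge0$ and each vertex of index $l$ is covered exactly once, then

$$\sum_{i} b_{l,i}\,a_i=\binom{w-u}{l}\binom{\bar w+u}{l+u},\tag{1}$$

where

$$b_{l,i}=\sum_{d=0}^{e}\ \sum_{\alpha-\gamma=l-i}\binom{w-u-i}{\alpha}\binom{u+i}{d-\alpha}\binom{i}{\gamma}\binom{\bar w-i}{d-\gamma}.\tag{2}$$

Indeed, (2) counts the vertices of index $l$ covered by a vertex of index $i$: we exchange $d$ points, removing $\alpha$ points of $K$ and adding $\gamma$ points of $K$. For $u<0$ we use (1) and (2) with $w$ and $\bar w$ interchanged and $u$ replaced by $|u|$.

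Only indices $i\le l+e$ occur in (1), and

$$b_{l,l+e}=\binom{l+e}{e}\binom{l+|u|+e}{e}.\tag{3}$$

Hence $a_0,\dots,a_{e-1}$ determine the later terms, which need not be integers.

Fix $R\ge e+1$. For a pair $\sigma=(s_1,s_2)$ of nonnegative integers we always write
$$s=\max(s_1,s_2),\qquad s'=\min(s_1,s_2),\qquad u=s_1-s_2,\qquad |\sigma|=s_1+s_2 .$$
For $s\le R+e$, a *$\sigma$-sequence* is a sequence of integers $a_0,\dots,a_{R+e-s}$ which satisfies (1), with this $u$, for $0\le l\le R-s$. Put
$$\lambda(\sigma)=\begin{cases}2e+1-s&\text{if }|\sigma|=2e+2\text{ and }u\ne0,\\ 2e-s&\text{otherwise.}\end{cases}$$

**Definition.** The pair $(n,w)$ is *$R$-admissible* if for every $\sigma$ with $s\le R+e$ there is a $\sigma$-sequence with $a_l=[l=s']$ for $0\le l\le\lambda(\sigma)$.

For $s>R$ there are no equations, so the requirement holds automatically.

## 1.2 Perfect codes in the Johnson scheme (survey of known results)

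**Theorem 1** [17]. A nontrivial $e$-perfect code in $J(n,w)$, $n\ge 2w$, satisfies $n\le(2e+1)(w-1)/e$.

Roos used anticodes. Etzion [7] gave a proof which examines only the vertices near one codeword. In the same neighbourhood, Etzion [6, 7] and Etzion and Schwartz [10] found many Steiner systems, and hence congruences for $w$ and $\bar w$.

Etzion [8] developed configuration distributions and their moments. Silberstein [18] computed binomial moments of high order, which are related to $a_0,a_1,\dots$ by a unitriangular integer substitution. For $e=1$ she used the partitions with $u=0,\pm2$ to exclude residue classes modulo $60$. For $e=2$ and $n=2w$ she excluded classes modulo $420$. By a different argument, based on the strength of the whole code as a design, she improved Theorem 1 for $e=1$ to $n<(2+1/11)w$. Bannai and Noda [1] improved it for $e\ge2$. The problem was closed by a study of the prime divisors of the size of a sphere.

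**Theorem 2** [11, 20]. There are no nontrivial perfect codes in $J(n,w)$.

We know of no earlier sufficient condition for the local problem in the Johnson scheme. In the Lee metric, the problem of covering the first shell around a sphere has been studied by Špacapan and by Zhang and Zhou; see [19].

Doubly Steiner systems, defined in Section 3.1, were studied by Etzion [9]. Silberstein [18] showed that they are diameter perfect codes and bounded their lengths. Related asymptotic results, based on decompositions of edge-coloured digraphs, appear in [3].

## 1.3 Results and organization of this work

**Theorem 3.** Let $e\ge1$, $R\ge e+1$ and $\varepsilon>0$. For all sufficiently large $w$ and all $n$ with
$$2w\le n\le\left(2+\tfrac1e-\varepsilon\right)w,\tag{4}$$
we have $\rho_e(n,w)\ge R$ if and only if $(n,w)$ is $R$-admissible.

**Theorem 4.** There is a positive integer $M=M(e,R)$ such that, for $w,\bar w\ge2(R+e)$, $R$-admissibility depends only on $w$ and $\bar w$ modulo $M$. It holds when $w\equiv\bar w\equiv e\pmod M$.

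**Corollary 5.** For every $e\ge1$ and every real $\xi\in[2,2+1/e]$ there is a sequence of pairs $(n,w)$ with $w\to\infty$, $n/w\to\xi$ and $\rho_e(n,w)\to\infty$.

In contrast, $\rho_e(n,w)=e$ when $w>e$ and Roos' inequality fails (Lemma 13). So the constant in Theorem 1 is the exact threshold for the local problem. Neither Theorem 2 nor the bound $n<(2+1/11)w$ follows from perfectness on a ball of fixed radius.

**Theorem 6.** Fix $1\le t_i<k_i$ for $i=1,2$, and $\varepsilon>0$. Let $n_1,n_2$ be sufficiently large and
$$\frac{k_1-t_1}{k_2-t_2+1}+\varepsilon\le\frac{n_1}{n_2}\le\frac{k_1-t_1+1}{k_2-t_2}-\varepsilon.\tag{5}$$
A doubly Steiner system $S(t_1,t_2,k_1,k_2,n_1,n_2)$ exists if and only if $\binom{k_i-m}{t_i-m}$ divides $\binom{n_i-m}{t_i-m}$ for $i=1,2$ and $0\le m\le t_i$.

The two fractions in (5) cannot be improved (Lemma 11). For small depths the criterion of Theorem 3 is easy to state.

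**Corollary 7.** Let $\varepsilon>0$, let $w$ be sufficiently large, and let $2w\le n\le(3-\varepsilon)w$. Then

1. $\rho_1(n,w)\ge2$ if and only if each of $w,\bar w$ is $1$ or $3$ modulo $6$;
2. $\rho_1(n,w)\ge3$ if and only if either $w\equiv\bar w\equiv1\pmod{12}$, or $w\equiv7\pmod{12}$ and $\bar w\equiv w\pmod{24}$.

We do not treat lengths within $o(w)$ below Roos' bound, and we do not estimate how large $w$ must be.

Chapter 2 contains two lemmas on integer functions. In Chapter 3 we construct doubly Steiner systems with holes and with prescribed residues of degrees. In Chapter 4 we use them as successive levels of a code. The difficulty is that a level chosen arbitrarily may violate the divisibility conditions for a later one. We avoid this by choosing each level so that the code can still be completed with integer weights.

# 2. Integer functions on sets with two parts

## 2.1 Degrees and standard sets

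Let $X$ be the disjoint union of $X_1$ and $X_2$, where $|X_i|=n_i$ and $n=n_1+n_2$. The *type* of $S\subseteq X$ is $(|S\cap X_1|,|S\cap X_2|)$. A set of type $\tau$ is a *$\tau$-set*, and $N_\tau$ is the number of $\tau$-sets. Types are ordered coordinatewise.

All functions below take integer values, and a family of sets is identified with its indicator function. For a function $y$ on the $(k_1,k_2)$-sets let $\deg_y(S)=\sum_{T\supseteq S}y(T)$. If $S$ has type $\sigma\le\tau=(a,b)\le(k_1,k_2)$, then

$$\sum_{T\supseteq S,\ T\text{ of type }\tau}\deg_y(T)=\binom{k_1-s_1}{a-s_1}\binom{k_2-s_2}{b-s_2}\deg_y(S).\tag{6}$$

Two functions on the $\tau$-sets are *equivalent*, written $y\sim y'$, if they have the same degree on every set with fewer than $|\tau|$ points.

Number the points of each part $1,2,\dots$. A subset $\{p_1<p_2<\cdots\}$ of one part is *standard* if $p_i\ge2i$ for all $i$. A subset of $X$ is standard if both of its parts are.

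**Lemma 8.** Let $n_i\ge2k_i$ for $i=1,2$.

1. Given arbitrary integers on the standard sets of types at most $(k_1,k_2)$, there is exactly one function $y$ on the $(k_1,k_2)$-sets having these degrees.
2. For $\tau\le(k_1,k_2)$, the degrees of $y$ on the standard sets of types at most $\tau$ determine its degrees on all $\tau$-sets.

*Proof.* Bier [2] proved that for $m\ge2k$ the inclusion matrix of the standard sets of size at most $k$ against the $k$-subsets of an $m$-set is square and unimodular. The tensor product of two such matrices gives the first assertion. For the second, apply the first to the function $T\mapsto\deg_y(T)$ on the $\tau$-sets, and use (6). $\square$

Bier's basis was used in [5] to reduce the integer matrices of the Johnson scheme. Lemma 15 below uses it for a local reduction of the same kind.

## 2.2 Almost complete complexes

A family $\mathcal K$ of subsets of $X$ is *$\beta$-full* if it contains $\emptyset$, is closed under taking subsets, and for each $W\in\mathcal K$ there are at most $\beta2^{|W|}$ points $v$ with $W\cup\{v\}\notin\mathcal K$.

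A function supported on $\mathcal K$ has degree zero outside $\mathcal K$. We need the following converse, which is a relative of the integral decomposition lemmas of [14, 15].

**Lemma 9.** For all $\beta$ and $r$ there is $n_0(\beta,r)$ with the following property. Let $n_1,n_2\ge n_0$, let $\mathcal K$ be $\beta$-full, and let $y$ be a function on the $\tau$-sets, where $|\tau|=r$. If $\deg_y(S)=0$ for all $S\notin\mathcal K$ with $|S|<r$, then $y$ is equivalent to a function supported on $\mathcal K$.

*Proof.* We use induction on $r$, the case $r=0$ being trivial. If $n_0$ is large, we can greedily choose $W\in\mathcal K$ with $\max(2r,n_0(2\beta,r-1))$ points in each part.

Suppose that $y$ satisfies the hypothesis and is supported on subsets of some $V\supsetneq W$. Take $v\in V\setminus W$. We claim that $y\sim y_1+y_2$, where $y_1$ is supported on $\mathcal K$ and $y_2$ on subsets of $V\setminus\{v\}$.

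If $\{v\}\notin\mathcal K$, or if no $\tau$-set contains $v$, put $y_1=0$. Otherwise the family
$$\{S\subseteq V\setminus\{v\}:S\cup\{v\}\in\mathcal K\}$$
is $2\beta$-full on $V\setminus\{v\}$. By induction, the function $T\mapsto y(T\cup\{v\})$ is equivalent to one supported on this family. Adjoin $v$ to the sets in the support of the latter function to obtain $y_1$. In every case, $y-y_1$ has degree zero on all sets which contain $v$ and have fewer than $r$ points.

Number $V$ so that $v$ is last in its part. By Lemma 8 there is a function $y_2$ on the $\tau$-subsets of $V\setminus\{v\}$ with the same degrees as $y-y_1$ on the standard sets not containing $v$. The two functions then have the same degrees on all standard subsets of $V$ with fewer than $r$ points. By Lemma 8 they are equivalent, which proves the claim.

The function $y_2$ again satisfies the hypothesis. Starting from $V=X$, we may therefore remove points until $V=W$, and all subsets of $W$ belong to $\mathcal K$. $\square$

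# 3. Doubly Steiner systems

In this chapter we fix $1\le t_i<k_i$ and write $\tau_0=(t_1,t_2)$ and $t=t_1+t_2$. The letter $\tau=(a,b)$ denotes a type with $a+b=t$.

## 3.1 Definitions and known results

A *doubly Steiner system* $S(t_1,t_2,k_1,k_2,n_1,n_2)$ is a family of $(k_1,k_2)$-sets, called blocks, such that each $\tau_0$-set lies in exactly one block and any two blocks share fewer than $t$ points. Thus the $t$-sets of all other types lie in at most one block.

Let $H$ be a $t$-uniform hypergraph on $q$ vertices, divided into two parts, which has edges of every type $\tau$. For a hypergraph $G$ let $G_\tau$ consist of its edges of type $\tau$. The *degree vector* of a set $S$ is $(\deg_{G_\tau}(S))_\tau$. A $t$-uniform hypergraph $G$ on $X$ is *$H$-divisible* if the degree vector of every set is an integer combination of the degree vectors in $H$ of sets of the same type.

**Theorem 10** (Keevash [15, Theorem 7.8], special case). Given $H$, $\beta$ and $\delta>0$, there are $c>0$ and $h$ such that the following holds for large $n$ with $1/q\le n_1/n_2\le q$. Let $\mathcal K$ be $\beta$-full, let $G\subseteq\mathcal K$ be $H$-divisible, and let $\theta_\tau\in[\delta,1]$. Suppose that for $i=1,2$ and all distinct $(t-1)$-sets $S_1,\dots,S_m\in\mathcal K$, $m\le h$,
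$$\bigl|\{v\in X_i: S_p\cup\{v\}\in G\text{ for all }p\}\bigr|=(1\pm c)\,n_i\prod_{p=1}^m\theta_{\tau_p},\tag{7}$$
where $\tau_p$ is the type obtained by adding a point of $X_i$ to $S_p$. Then the edges of $G$ can be partitioned into copies of $H$ which respect the parts and whose vertex sets belong to $\mathcal K$.

We explain how this form is read off from [15]. The theorem there concerns a labelled complex $\Phi$ which is exactly adapted to the part-preserving permutations of $V(H)$. Besides divisibility, it requires *extendability* and *regularity*. Take for $\Phi$ the part-preserving injections from subsets of $V(H)$ with image in $\mathcal K$.

Extendability asks that each rooted configuration of bounded size, with $m$ new vertices, have $\Omega(n^m)$ embeddings with its faces in $\mathcal K$ and its specified edges in $G$. This follows from fullness and (7), by adding one vertex at a time.

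Regularity asks for weights of order $n^{t-q}$ on the copies of $H$ which sum to nearly $1$ on each edge. The same count shows that the numbers of copies through edges of one type agree up to a factor $1\pm O(c)$. Divisibility at $S=\emptyset$ makes $|G_\tau|/|H_\tau|$ independent of $\tau$, so by double counting they also agree between types. Hence equal weights suffice. The case where $\mathcal K$ contains all sets is displayed in [16, Theorem 3.2].

## 3.2 Necessary conditions on the lengths

Put
$$\kappa_\tau=\binom{k_1}{a}\binom{k_2}{b},\qquad \pi_\tau=\frac{\kappa_\tau N_{\tau_0}}{\kappa_{\tau_0}N_\tau}.$$

**Lemma 11.**

1. In a doubly Steiner system, the proportion of $\tau$-sets lying in a block is $\pi_\tau$. Consequently $(k_1-t_1)(n_2-t_2+1)\le(k_2-t_2+1)(n_1-t_1)$, and the same holds with the parts interchanged.
2. If (5) holds and $n$ is large, then $\pi_\tau\le1-\delta_0$ for all $\tau\ne\tau_0$, where $\delta_0>0$ does not depend on $n_1,n_2$.

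*Proof.* There are $N_{\tau_0}/\kappa_{\tau_0}$ blocks, and no $t$-set lies in two of them. This gives the proportion. We have $\pi_{\tau_0}=1$ and, whenever $\pi_{(a,b)}\neq0$ and $b\ge1$,
$$\frac{\pi_{(a+1,b-1)}}{\pi_{(a,b)}}=\frac{(k_1-a)(n_2-b+1)}{(k_2-b+1)(n_1-a)}.$$
The inequality in the first assertion is $\pi_{(t_1+1,t_2-1)}\le1$.

For $a\ge t_1$ the ratio is at most $(1+o(1))\frac{(k_1-t_1)n_2}{(k_2-t_2+1)n_1}$, which is below $1$ and bounded away from $1$ under (5). The types with $a<t_1$ are treated symmetrically. $\square$

## 3.3 Systems with holes and prescribed residues

**Theorem 12.** Fix $\varepsilon>0$ and positive integers $\beta,M_0$. Let $n$ be large, let (5) hold, and let $\mathcal K$ be $\beta$-full. Let $z$ be a function on the $(k_1,k_2)$-sets, supported on $\mathcal K$, with $\deg_z(T)=1$ for every $\tau_0$-set $T\in\mathcal K$. Then there is a family $\mathcal D\subseteq\mathcal K$ of $(k_1,k_2)$-sets such that

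1. each $\tau_0$-set in $\mathcal K$ lies in exactly one member of $\mathcal D$;
2. two members of $\mathcal D$ share fewer than $t$ points;
3. $\deg_{\mathcal D}(S)\equiv\deg_z(S)\pmod{M_0}$ whenever $|S|<t$.

*Proof.* We decompose a hypergraph into blocks and fillers, where the fillers have degrees divisible by a large modulus. This hypergraph then needs only the right numbers of edges and the right residues of degrees. We arrange these with octahedra [13] and a random greedy choice, as is usual in [12, 14].

*Step 1: the hypergraph $H$.* Let $M_1=M_0\,k_1!\,k_2!$ and $Q=M_1^t$. For $\tau=(a,b)\ne\tau_0$, let $F_\tau$ be the complete $t$-partite $t$-uniform hypergraph with classes of size $M_1$, of which $a$ lie in the first part and $b$ in the second. A set of size $m\le t$ has degree $0$ or $M_1^{t-m}$ in $F_\tau$.

Let $H$ be the vertex-disjoint union of all the $F_\tau$ and of $L$ complete $t$-uniform hypergraphs on $(k_1,k_2)$-sets. The constant $L$ is chosen below.

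By (6), $\kappa_{\tau_0}\deg_z(\emptyset)$ is the number of $\tau_0$-sets in $\mathcal K$, which is $(1+o(1))N_{\tau_0}$. Choose a family $\mathcal D_0\subseteq\mathcal K$ of fewer than $L$ disjoint $(k_1,k_2)$-sets so that $z_1=z-\mathcal D_0$ has $\deg_{z_1}(\emptyset)=L\mu$ for an integer $\mu$. Put $\theta_{\tau_0}=1$, and for $\tau\ne\tau_0$ put
$$\theta_\tau=\frac{\mu|H_\tau|}{N_\tau}=(1+o(1))\left(\pi_\tau+\frac{Q\,N_{\tau_0}}{L\,\kappa_{\tau_0}N_\tau}\right).$$
By Lemma 11 we can fix $L$, and then $\delta>0$, so that $\delta\le\theta_\tau\le1-\delta$ for all $\tau\neq\tau_0$. Take $h\ge2^t$ as in Theorem 10.

*Step 2: random choices.* Call a $t$-set *available* if it belongs to $\mathcal K$ and lies in no member of $\mathcal D_0$. Put each available $\tau$-set into $G^0$ with probability $\theta_\tau$, and into a pool $\mathcal P$ with probability $\eta=1/\log n$, making all choices independently.

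Each $(t-1)$-set in $\mathcal K$ has only $O(1)$ unavailable extensions. By Chernoff's inequality and a union bound, we can therefore fix an outcome with the following properties, for $i=1,2$ and any distinct $(t-1)$-sets $S_1,\dots,S_m\in\mathcal K$ with $m\le h$.

- **(P1)** Mark each $p$ as "in" or "out". Consider the points $v\in X_i$ for which all the sets $S_p\cup\{v\}$ are available, and are in or out of $G^0$ as marked. Their number is $n_i\prod_{\rm in}\theta_{\tau_p}\prod_{\rm out}(1-\theta_{\tau_p})+o(n)$.
- **(P2)** The number of $v\in X_i$ for which all $S_p\cup\{v\}$ lie in $\mathcal P$ is $(1+o(1))\eta^mn_i$.
- **(P3)** $|G^0_\tau|=\mu|H_\tau|+O(\eta n^t)$ for every $\tau$.

By (P2), every $(t-1)$-set lies in $O(\eta n)$ members of $\mathcal P$, and $\mathcal P$ has $\Theta(\eta n^t)$ members of each type.

*Step 3: the required correction.* Let $g_\tau$ be the function $T\mapsto\deg_{z_1}(T)$ on the $\tau$-sets. It is supported on $\mathcal K$, its total is $L\mu\kappa_\tau$, and $g_{\tau_0}=G^0_{\tau_0}$.

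Given a $t$-set $E=\{v_1,\dots,v_t\}$, choose distinct new points $v_1',\dots,v_t'$, with $v_p'$ in the same part as $v_p$. The corresponding *octahedron* has as faces the $2^t$ sets containing one point of each pair $\{v_p,v_p'\}$. A face with $m$ primed points is given the value $(-1)^m$. This function has value $1$ at $E$ and is equivalent to zero.

If $E\in\mathcal K$, then by (P2) we can choose $v_1',\dots,v_t'$ in turn so that the set of all chosen points, together with $E$, stays in $\mathcal K$ and all faces other than $E$ lie in $\mathcal P$. Subtracting multiples of such octahedra, we find for each $\tau\ne\tau_0$ a function $y'_\tau\sim g_\tau-G^0_\tau$ supported on $\mathcal P$.

Since $|H_\tau|=L\kappa_\tau+Q$, the total of $y'_\tau$ is congruent to $\mu|H_\tau|-|G^0_\tau|$ modulo $Q$. Reduce the values of $y'_\tau$ modulo $Q$. Then add or subtract multiples of $Q$, spread as evenly as possible over the $\tau$-sets in $\mathcal P$, until the total is exactly $\mu|H_\tau|-|G_\tau^0|$. By (P3) the resulting function $y_\tau$ has values $O(1)$.

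*Step 4: making the correction.* For each $\tau\ne\tau_0$ and each $\tau$-set $E$, create $|y_\tau(E)|$ tasks with root $E$ and with the sign of $y_\tau(E)$.

To perform a positive task, choose an octahedron at $E$ whose negative faces are available sets outside $G^0$ and whose other positive faces belong to $G^0$. Insert the former and delete the latter. This changes the hypergraph by a function equivalent to the indicator of $E$. For a negative task, reverse the roles. We say that the faces other than $E$ have been *used*.

Perform the tasks in order, each time choosing uniformly among the tuples $(v_1',\dots,v_t')$ which are suitable and use no set a second time. Stop if some $(t-1)$-set lies in more than $\sqrt\eta\,n$ used sets. Until then, (P1) and fullness give $\Omega(n)$ choices for each successive point, and hence $\Omega(n^t)$ tuples.

Fix a $(t-1)$-set $T$. A task whose root satisfies $|T\setminus E|=m$ uses a face containing $T$ with conditional probability $O(n^{-m})$, since the points of $T\setminus E$ must all be chosen. There are $O(\eta n^{m+1})$ such tasks. The number of tasks using a face through $T$ is therefore dominated by a sum of independent indicators with mean $O(\eta n)$. Each task uses at most two such faces. By Chernoff's inequality, $T$ causes a stop with probability $\exp(-\Omega(\sqrt\eta\,n))$. So with positive probability all tasks are performed.

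We obtain a hypergraph $G$ of available sets such that $G_{\tau_0}=g_{\tau_0}$ and, for every $\tau$,
$$|G_\tau|=\mu|H_\tau|,\qquad \deg_{G_\tau}(S)\equiv\deg_{g_\tau}(S)\pmod Q\quad\text{for }|S|<t.\tag{8}$$
Each $(t-1)$-set lies in $o(n)$ used sets, so (7) follows from (P1).

*Step 5: the decomposition.* We check that $G$ is $H$-divisible. For $S=\emptyset$ this is the first part of (8), and for $|S|\ge t$ it is clear. Let $S$ have type $\sigma$, where $0<|\sigma|<t$.

By (6), the vector $(\deg_{g_\tau}(S))_\tau$ is $\deg_{z_1}(S)$ times the degree vector of a $\sigma$-set in a complete component of $H$. It is zero if there is no such set. By (8), the degree vector of $S$ in $G$ differs from it by multiples of $Q$, and only in coordinates $\tau\ne\tau_0$ with $\tau\ge\sigma$. For each such $\tau$, a $\sigma$-subset of an edge of $F_\tau$ has degree $M_1^{t-|\sigma|}$ in that coordinate and zero in the others. Since this number divides $Q$, divisibility follows.

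Apply Theorem 10. Let $\mathcal D_1$ consist of the vertex sets of the complete components in the decomposition, and put $\mathcal D=\mathcal D_0\cup\mathcal D_1$. The first two assertions hold by construction.

For the third, we may assume that $S$ has type $\sigma\le(k_1,k_2)$. Choose $\tau$ with $\sigma\le\tau\le(k_1,k_2)$, and let $\kappa$ be the coefficient in (6). The fillers contribute a multiple of $M_1$ to $\deg_{G_\tau}(S)$. Hence (8) gives
$$\kappa\deg_{\mathcal D_1}(S)\equiv\kappa\deg_{z_1}(S)\pmod{M_1}.$$
Since $\kappa$ divides $k_1!\,k_2!$, the third assertion follows. $\square$

*Proof of Theorem 6.* In a doubly Steiner system, a set of type $(m,t_2)$ with $m\le t_1$ lies in $\binom{n_1-m}{t_1-m}/\binom{k_1-m}{t_1-m}$ blocks. This and the symmetric statement prove necessity.

Conversely, Lemma 8 gives a function $z$ with
$$\deg_z(S)=\prod_{i=1}^2\binom{n_i-s_i}{t_i-s_i}\Big/\binom{k_i-s_i}{t_i-s_i}$$
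for all standard $S$ of type $\sigma\le\tau_0$. By (6), the function $\deg_z$ on the $\tau_0$-sets has the same degrees on standard sets as the constant function $1$. Hence the two are equal. Apply Theorem 12 with $\mathcal K$ consisting of all sets. $\square$

# 4. Locally perfect codes in $J(n,w)$

## 4.1 Levels and configuration distributions

Let $X_1=x_0$ and let $X_2$ be its complement. Represent a vertex $x$ by the symmetric difference $Y=x\triangle x_0$. This set has type $(k,k)$, where $k=d(x,x_0)$ is called the *level* of the vertex. In particular, $x_0$ is represented by $\emptyset$. Vertices of levels $k$ and $k'$ satisfy
$$d(Y,Y')=k+k'-|Y\cap Y'|.\tag{9}$$

For a set $S$ of type $\sigma$, the set $K=x_0\triangle S$ has $w-u$ points. The index with respect to $K$ of a vertex $Y$ of level $k$ is
$$\iota_S(Y)=\tfrac12\bigl(|S\triangle Y|-|u|\bigr)=k-s+|S\setminus Y|=k+s'-|S\cap Y|.\tag{10}$$
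Thus $\iota_S(\emptyset)=s'$. The triangle inequality gives
$$d(Y,Y')\le|u|+\iota_S(Y)+\iota_S(Y').\tag{11}$$

For a function $f$ on the vertices, let $a^S_l(f)$ be its sum over the vertices with $\iota_S(Y)=l$. By (10), these vertices have level at most $s+l$. Those of level exactly $s+l$ are the ones containing $S$.

## 4.2 Necessary conditions

The first lemma is essentially Etzion's observation [7] that Roos' bound has a local proof.

**Lemma 13.** Let $w,\bar w>e$. Then $\rho_e(n,w)\ge e+1$ if and only if there is a system $S(e+1,e+1,2e+1,2e+1,w,\bar w)$. In that case $n\le(2e+1)(w-1)/e$.

*Proof.* Codewords other than $\emptyset$ have level at least $2e+1$. By (9), a vertex of level $e+1$ can be covered only by a codeword of level $2e+1$ which contains it. Two vertices of level $2e+1$ have distance at least $2e+1$ exactly when they share fewer than $2e+2$ points. This proves the equivalence.

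Lemma 11 gives $e(\bar w-e)\le(e+1)(w-e-1)$, which is the stated bound. $\square$

**Lemma 14.** If $w$ is large, (4) holds and $\rho_e(n,w)\ge R$, then $(n,w)$ is $R$-admissible.

*Proof.* Let $C$ be $e$-perfect to depth $R$, and let $S$ have type $\sigma$. All vertices of index at most $R-s$ are covered exactly once, so the numbers $a_l^S(C)$ form a $\sigma$-sequence. The only codeword of level at most $2e$ is $\emptyset$. Hence $a_l^S(C)=[l=s']$ for $l\le2e-s$.

Suppose that $|\sigma|=2e+2$ and $u\ne0$. When $k_i-t_i=e$, condition (4) implies (5) with a smaller $\varepsilon$. By Lemma 11 and the proof of Lemma 13, we may choose $S$ in no codeword of level $2e+1$. Then the same formula holds for $l=2e+1-s$, whenever this index is nonnegative. $\square$

## 4.3 Codes with integer weights

A *signed solution* is an integer function on the levels up to $R+e$ whose sum over the sphere of radius $e$ around each vertex of level at most $R$ is $1$. A function on the levels up to $k$ is *completable* if it is the restriction of a signed solution.

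The next lemma splits this large system of equations into independent copies of (1), one for each standard set.

**Lemma 15.** Let $w,\bar w\ge2(R+e)$, and let $f$ be a function on the levels up to $k\le R+e$. For a set $S$ of type $\sigma$ with $s\le R+e$, consider the condition
$$\bigl(a_0^S(f),\dots,a_{k-s}^S(f)\bigr)\text{ is the beginning of a }\sigma\text{-sequence},\tag{12}$$
where the list is empty if $s>k$. If $f$ is completable, then (12) holds for all $S$. If (12) holds for all standard $S$, then $f$ is completable.

*Proof.* Summing the defining equations of a signed solution over the vertices of index $l\le R-s$ gives (1). This proves the first assertion.

For $p\le R+e$, consider the map which sends a function $g$ on the levels up to $p$ to the array
$$\bigl(a_l^S(g):\ S\text{ standard},\ s+l\le p\bigr).$$
An entry with $s+l=m$ is the degree at $S$ of the restriction of $g$ to level $m$, plus terms from lower levels. The map is therefore block triangular. Its diagonal blocks are unimodular by Lemma 8, so it is a bijection onto the integer arrays.

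For each standard $S$ choose a $\sigma$-sequence as in (12). The bijection with $p=R+e$ gives a function $f^*$ having these sequences. The bijection with $p=k$ shows that $f^*$ extends $f$.

For a vertex $Y$ of level at most $R$, let $g(Y)$ be the sum of $f^*$ over the sphere around $Y$, minus $1$. Equations (1) say that $a_l^S(g)=0$ for all standard $S$ and $s+l\le R$. The bijection with $p=R$ gives $g=0$. $\square$

## 4.4 Adding one level

In this section $w$ is large, (4) holds, and $(n,w)$ is $R$-admissible. Fix $j$ with $e+1\le j\le R$ and put $k=j+e$. We assume that $C$ is a code such that

- $\emptyset\in C$, and all codewords have level at most $k-1$;
- distinct codewords have distance at least $2e+1$;
- $C$ is completable, as a function on the levels up to $k-1$.

Our aim is to add codewords of level $k$ so that these properties hold with $k$ in place of $k-1$.

Call a set $S$ *blocked* if $|S\cap Y|\ge j+k'-e$ for some codeword $Y\in C$, where $k'$ is the level of $Y$. Let $\mathcal K$ be the family of sets which are not blocked. By (9), a vertex of level $j$ belongs to $\mathcal K$ exactly when it is not covered by $C$. A vertex of level $k$ belongs to $\mathcal K$ exactly when its distance from $C$ is at least $2e+1$.

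**Lemma 16.** The family $\mathcal K$ is $2k^2$-full.

*Proof.* It is closed under taking subsets, and it contains $\emptyset$ because $j>e$. Suppose that $W\in\mathcal K$ and that $W\cup\{v\}$ is blocked by a codeword $Y$ of level $k'\le j+e-1$. Then $v\in Y$ and
$$|W\cap Y|=j+k'-e-1\ge2k'-2e.$$
By (9), two codewords of level $k'$ share fewer than $2k'-2e$ points. Hence $Y$ is determined by $k'$ and $W\cap Y$. There are at most $k2^{|W|}$ such codewords, each with fewer than $2k$ points. $\square$

Let $\sigma$ be a type with $j<s\le k$, and put $l=k-s$, so that $0\le l<e$. Consider the integer solutions $a_0,\dots,a_{R+e-s}$ of the homogeneous versions of the equations defining a $\sigma$-sequence. Among the solutions with $a_0=\dots=a_{l-1}=0$, the values of $a_l$ form a group $m_\sigma\mathbb Z$, where $m_\sigma\ge0$.

Thus, once the earlier terms of a $\sigma$-sequence are given, the possible values of its term $a_l$ form one residue class modulo $m_\sigma$. We also note that a sequence for a type with the same $u$ and smaller $s$ can be truncated to a $\sigma$-sequence.

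**Lemma 17.** The number $m_\sigma$ divides $M_0=((R+e)!)^{2(R+1)}$. If $|\sigma|\ge2j$, then $m_\sigma=1$.

*Proof.* There are at most $R+1$ equations, and each leading coefficient (3) divides $((R+e)!)^2$. Hence any initial values $a_0,\dots,a_{e-1}$ divisible by $M_0$ give an integer homogeneous solution. This proves the first assertion.

Let $|\sigma|\ge2j$. Then $|u|+2l=2k-|\sigma|\le2e$. Let $\sigma'$ and $\sigma''$ be the types with the same $u$ whose smaller coordinates are $l$ and $l+1$. Their larger coordinates are at most
$$|u|+l+1\le2e+1-l\le s.$$
We have $\lambda(\sigma')\ge2e-|u|-l\ge l$. If $|u|+2l<2e$, then also $\lambda(\sigma'')\ge2e-|u|-l-1\ge l$. If $|u|+2l=2e$, then $|\sigma''|=2e+2$ and $u\ne0$, so $\lambda(\sigma'')=l$.

By admissibility and truncation, there are $\sigma$-sequences whose first $l+1$ terms are $(0,\dots,0,1)$ and $(0,\dots,0,0)$. Their difference shows that $m_\sigma=1$. $\square$

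Call a function $z$ on level $k$ *good* if $C+z$ is completable. Good functions exist because $C$ is completable. In the list (12) for $C+z$, only the last term depends on $z$, and it equals $a^S_{k-s}(C)+\deg_z(S)$. Lemma 15 therefore gives the following rule.

$(*)$ *Let $z$ be good. Suppose that $\deg_{z'}(S)=\deg_z(S)$ for all standard $S$ with $s\le j$, and that $\deg_{z'}(S)\equiv\deg_z(S)\pmod{m_\sigma}$ for all standard $S$ with $j<s\le k$. Then $z'$ is good.*

No new codeword may contain a blocked set. We next show that this never conflicts with the residue which is required at that set.

**Lemma 18.** Let $z$ be good. Then $\deg_z(T)=[T\in\mathcal K]$ for every $(j,j)$-set $T$. If $S$ is a blocked set of type $\sigma$, then $\deg_z(S)=0$ when $s\le j$, and $m_\sigma$ divides $\deg_z(S)$ when $j<s\le k$.

*Proof.* The vertices of level $k$ which cover $T$ are those containing $T$, and at most one codeword of $C$ covers $T$. So the first assertion is the equation of a signed solution at $T$. Supersets of blocked sets are blocked, so the case $s\le j$ follows from (6).

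Let $j<s\le k$ and $l=k-s$. By Lemma 17 we may assume that $|\sigma|<2j$. Let $Y\in C$ block $S$, and put $i=\iota_S(Y)$. By (10) we have $i\le s'+e-j$. Therefore
$$i<l\qquad\text{and}\qquad |u|+i+l\le2e.$$
By (11), no other codeword of $C$ has index at most $l$. Hence $a_p^S(C)=[p=i]$ for $0\le p\le l$.

Let $\sigma'$ be the type with the same $u$ and smaller coordinate $i$. Its larger coordinate is $|u|+i\le2e-l<s$, and $\lambda(\sigma')\ge2e-|u|-i\ge l$. By admissibility and truncation, the list $(a^S_p(C))_{p\le l}$ begins a $\sigma$-sequence.

By Lemma 15 the list $(a_p^S(C+z))_{p\le l}$ also begins a $\sigma$-sequence. The two lists differ only in the last term, and the difference is $\deg_z(S)$. $\square$

**Lemma 19.** There is a good function supported on $\mathcal K$.

*Proof.* Order the types $\sigma\le(k,k)$ by nondecreasing size. Suppose that $z$ is good and has degree zero on the blocked sets of all types preceding $\sigma$. We modify $z$ so that this also holds for $\sigma$. If $s\le j$, then by Lemma 18 there is nothing to do.

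Let $s>j$. By Lemma 18 we can define an integer function on the $\sigma$-sets by
$$y(S)=[S\notin\mathcal K]\,\deg_z(S)/m_\sigma .$$
Let $S'$ be a smaller blocked set. All its supersets are blocked, so by (6) the number $m_\sigma\deg_y(S')$ is a multiple of $\deg_z(S')=0$. Lemmas 9 and 16 now give a function $y'\sim y$ supported on $\mathcal K$. The function $g=y-y'$ is equivalent to zero and agrees with $y$ on the blocked sets.

By Lemma 8 there is a function $z^*$ on level $k$ whose degree is $m_\sigma g(S)$ on each standard $\sigma$-set $S$, and zero on all other standard sets. By $(*)$, the function $z-z^*$ is good.

By Lemma 8, $z^*$ has degree zero on every set whose type is not at least $\sigma$. This includes all the preceding types. On the $\sigma$-sets, the functions $\deg_{z^*}$ and $m_\sigma g$ have the same degrees at all standard sets, by (6) and $g\sim0$. So they are equal, and $z-z^*$ has degree zero on the blocked $\sigma$-sets.

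After the last type $(k,k)$ has been treated, the function vanishes on every blocked vertex of level $k$. $\square$

*Proof of Theorem 3.* Necessity is Lemma 14.

Suppose that $(n,w)$ is $R$-admissible. The code $\{\emptyset\}$ has $a_l^S=[l=s']$, so by Lemma 15 it is completable as a function on the levels up to $2e$. It therefore satisfies the assumptions of this section for $j=e+1$.

Given $C$ for some $j\le R$, take $z$ from Lemma 19. By Lemmas 16 and 18 we can apply Theorem 12 with $t_1=t_2=j$, $k_1=k_2=k$, and $M_0$ as in Lemma 17. Here (5) follows from (4), since $k-j=e$. Let $\mathcal D$ be the resulting family of vertices of level $k$.

Two members of $\mathcal D$ share fewer than $2j$ points, so their distance is at least $2e+1$ by (9). They belong to $\mathcal K$, so their distance from $C$ is also at least $2e+1$.

It remains to check that $\mathcal D$ is good. Let $S$ have type $\sigma\le(k,k)$.

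- If $s\le j$, then $\deg_{\mathcal D}(S)=\deg_z(S)$ by (6), since the two functions have the same degrees on the $(j,j)$-sets.
- If $s>j$ and $|\sigma|<2j$, the degrees are congruent modulo $M_0$, and hence modulo $m_\sigma$.
- If $s>j$ and $|\sigma|\ge2j$, then $m_\sigma=1$.

By $(*)$, the code $C\cup\mathcal D$ is completable, and we may pass from $j$ to $j+1$. After the step $j=R$, the code is itself a signed solution. It is therefore $e$-perfect to depth $R$. $\square$

## 4.5 Admissible parameters

*Proof of Theorem 4.* We first note that only the values $a_l$ with $l<e$ need to be prescribed in the definition of admissibility. Indeed, $\lambda(\sigma)\ge e$ only if $s\le e$. In that case the vertices of index at most $e-s$ are all covered by $x_0$. So the sequence $[l=s']$ satisfies the equations with $l\le e-s$, and these equations determine $a_e,\dots,a_{2e-s}$.

Regard the binomial coefficients in (1) and (2) as polynomials in $w$ and $\bar w$. The leading coefficients (3) do not depend on $w$ or $\bar w$. Hence there is $M=M(e,R)$ such that, for every $\sigma$, each $Ma_l$ is a polynomial with integer coefficients in $w,\bar w,a_0,\dots,a_{e-1}$. For given integer initial values, the integrality of the sequence thus depends only on $w$ and $\bar w$ modulo $M$.

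It remains to solve the equations after the formal substitution $w=\bar w=e$. By symmetry we may take $u\ge0$. If the sum in (2) is extended over all $d\ge0$, it remains finite and counts all vertices of index $l$. It then equals the right side of (1) for all large $w,\bar w$, and hence as a polynomial.

For $\bar w=e$ and $0\le i\le e$, the terms with $d>e$ vanish, because $\binom i\gamma\binom{e-i}{d-\gamma}=0$. So $b_{l,i}$ equals the right side of (1) for every $l$. Consequently $a_l=[l=\min(s',e)]$ is an integer solution, and it has the required values for $l<e$. $\square$

*Proof of Corollary 5.* For each $R>e$, apply Theorems 3 and 4 with $\varepsilon=1/R$. Choose large $w\equiv\bar w\equiv e\pmod{M(e,R)}$ which satisfy (4) and $|n/w-\xi|\le2/R$. Then let $R\to\infty$. $\square$

The calculation for the following proposition is given in Appendix A.

**Proposition 20.** Let $e=1$ and $w,\bar w\ge8$. The pair $(n,w)$ is $3$-admissible if and only if either $w\equiv\bar w\equiv1\pmod{12}$, or $w\equiv7\pmod{12}$ and $\bar w\equiv w\pmod{24}$.

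*Proof of Corollary 7.* The first assertion follows from Lemma 13 and Theorem 6. The second follows from Theorem 3 and Proposition 20. $\square$

The control of residues in Theorem 12 is already needed in this example. For $e=1$, $u=3$ and $l=0$, equation (1) reads
$$4a_1+(1+3\bar w)a_0=\binom{\bar w+3}{3}.$$
If $\bar w\equiv3\pmod 4$, this forces $a_0$ to be even. The codeword $x_0$ contributes $1$ to $a_0$ for each set of type $(3,0)$. So the first doubly Steiner system can be continued to depth $3$ only if every triple in $X_1$ lies in an odd number of its blocks.

# Appendix A. Proof of Proposition 20

Write $v=\bar w$. For $e=1$ and $u\ge0$, equation (1) is
$$(l+1)(l+u+1)a_{l+1}+\bigl(1+l(w-u-l)+(l+u)(v-l)\bigr)a_l+(w-u-l+1)(v-l+1)a_{l-1}=\binom{w-u}{l}\binom{v+u}{l+u},$$
where $a_{-1}=0$. For $R=3$ it gives the following sequences $a_0,\dots,a_{4-s}$.

| $\sigma$ | sequence |
|---|---|
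| $(0,0)$ | $1,\ 0,\ 0,\ a_3=\frac{w(w-1)v(v-1)}{36},\ a_4=a_3\frac{(w-5)(v-5)-4}{16}$ |
| $(1,1)$ | $0,\ 1,\ a_2=\frac{(w-1)(v-1)}4,\ a_3=a_2\frac{(w-2)(v-2)-1}{9}$ |
| $(1,0)$ | $1,\ 0,\ a_2=\frac{(w-1)v(v-1)}{12},\ a_3=a_2\frac{(w-5)(v-1)+4}{12}$ |
| $(2,1)$ | $0,\ a_1=\frac{v+1}2,\ a_2=a_1\frac{(w-3)(v-1)}6$ |
| $(2,0)$ | $1,\ a_1=\frac{v(v-1)}6,\ a_2=a_1\frac{(w-5)(v+3)+12}{8}$ |
| $(3,1)$ | $0,\ a_1=\frac{(v+1)(v+2)}6$ |
| $(3,0)$ | $0,\ a_1=\frac{(v+1)(v+2)(v+3)}{24}$ |

In the last row $a_0$ is not prescribed, and we have chosen it to be zero. In the other rows it is prescribed. Sequences for the types $(2,2)$, $(3,3)$ and $(3,2)$ are obtained by truncation. Those with $u<0$ are obtained by interchanging $w$ and $v$.

The terms $a_1$ for $(2,1)$, $(2,0)$ and $(3,1)$ force $v\equiv1\pmod6$. By symmetry $w\equiv1\pmod6$. Under these congruences all entries are integers, except possibly the last entries for $(2,0)$, $(0,2)$ and $(0,0)$.

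For $(2,0)$, the numerator $(w-5)(v+3)+12$ is divisible by $4$. If $v\equiv1\pmod4$, then $a_1$ is even and $a_2$ is an integer. If $v\equiv3\pmod4$, then $a_1$ is odd, and $a_2$ is an integer exactly when $w\equiv3\pmod4$. Together with $(0,2)$, this gives the condition $w\equiv v\pmod4$.

For $(0,0)$, the numerator $(w-5)(v-5)-4$ is divisible by $4$. If $w\equiv v\equiv1\pmod4$, then $4$ divides $a_3$ and $a_4$ is an integer. If $w\equiv v\equiv3\pmod4$, then $a_3$ is odd. In this case $a_4$ is an integer exactly when $\frac{w-5}2\cdot\frac{v-5}2\equiv1\pmod4$, that is, when $w\equiv v\pmod8$. $\square$
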